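\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\boldsymbol{x}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{Payoff Recovery in Stackelberg Games:\\ a Short Proof by Phantom Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boundedly rational agent reveals his payoffs through the frequency of his mistakes. Wu, Shen, Fang and Xu quantified this for Stackelberg games: in an $m\times n$ game, $O(\frac{m\log(mn/\delta)}{\rho\epsilon^2})$ quantal responses determine the follower's utility up to logit distance $\epsilon/\lambda$ with probability $1-\delta$. Here $\lambda$ is the rationality constant and $\rho$ is the least response probability. We give a half-page proof from first principles. It chooses an estimator whose exponentiated error is a rising factorial, bounds two binomial expectations, and applies Markov's inequality once. The proof also removes $mn$ from the logarithm, so the original rate, though stated with $\Theta$, is not necessary for the logit distance. In a separate argument we show that this rate is optimal for entrywise recovery, and we find the optimal rate for the logit distance.
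\end{abstract}

\section{Introduction}\label{sec:intro}

A player who moves first would like to know what the other player wants. Usually she can only watch what he does: a seller posts prices and records purchases, and a defender schedules patrols and records attacks. Inverse game theory \citep{kuleshov} asks what such records say about the hidden payoffs. In a Stackelberg game the leader chooses the situations in which the follower is observed, so the question becomes quantitative: \emph{how many responses must she see in order to know his utility?}

Against a perfectly rational follower, even learning an optimal commitment can take exponentially many queries \citep{letchford,peng}. \citet{wu} showed that a follower who obeys the quantal response (QR) model \citep{mckelvey} is much easier to learn. Their main result \citep[Theorem 2]{wu} recovers his utility from a number of sampled actions of order $\frac{m\log(mn/\delta)}{\rho\epsilon^2}$. Its proof makes every empirical frequency multiplicatively accurate by Chernoff's bound and a union bound, describes the minimizers of a cross-entropy program, and carries the error through a linear system.

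The program and the linear system are easy to remove, since one can take logarithms of the frequencies directly. This gives the simplest earlier argument that we know, and it leaves the probabilistic work unchanged. Written out in full, it bounds a moment generating function, optimizes and estimates an exponent for each of two tails, takes a union bound, and converts multiplicative error into additive error. Our aim is to shorten this part.

\textbf{Phantom Responses. } Suppose that an action is played $N$ times. The natural estimate of its payoff, up to scale and shift, is $\ln N$. This is $-\infty$ with positive probability, so its error has no moments, and one must first show that $N$ is concentrated. We instead add $r$ phantom responses to the count, one at a time, and average the resulting logarithms. As Table~\ref{tab:example} shows, this matters only for small counts.

\begin{table}[h]
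\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$N$ & $0$ & $1$ & $10$ & $100$\\ \hline
$\ln N$ & $-\infty$ & $0$ & $2.30$ & $4.61$\\ \hline
$\ln[(N+1)(N+2)(N+3)]/3$ & $0.60$ & $1.06$ & $2.48$ & $4.62$\\ \hline
\end{tabular}
\caption{The logarithm of a count, without and with $r=3$ phantom responses.}
\label{tab:example}
\end{table}

The exponential of $r$ times the new estimate is $(N+1)\cdots(N+r)$. For binomial $N$, the mean of this product is bounded by counting tuples, and the mean of its reciprocal by shifting an index. These two means control the payoff error itself, in both directions, and nothing else about $N$ is needed.

\textbf{Our Results. } Theorem~\ref{thm:main} shows that $O(\frac{m\log(2/\delta)}{\rho\epsilon^2})$ queries suffice. It implies the recovery guarantee of \citep{wu} in the same model and with the same queried strategies. Its whole proof is in Section~\ref{sec:realized}.

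\citeauthor{wu} state their bound with $\Theta$. They prove that this many queries suffice, and give a lower bound for the auxiliary task of approximating one distribution multiplicatively. Read as a lower bound for the logit distance, the statement is false: at fixed $\delta$, Theorem~\ref{thm:main} beats it by a factor of order $\log(mn)$ on every game. Theorem~\ref{thm:exact} supplies the correct converses. The rate $\Theta(\frac{m\log(mn/\delta)}{\rho\epsilon^2})$ is exact when every entry must be accurate, and this includes the auxiliary lower bound. For the logit distance the exact rate is $\Theta(\frac{mn+\log(1/\delta)}{n\rho\epsilon^2})$.

\section{Related Work}

\textbf{Learning from Quantal Responses. } The closest work is \citet{wu}, from which we take the problem, the logit distance, and the plan of querying only pure strategies. Earlier, \citet{haghtalab} recovered linear attacker utilities in security games from three strategies. More recently, \citet{liao} estimated payoffs in entropy-regularized competitive games from empirical frequencies. \citet{chen} chose queries by Fisher information and proved asymptotic guarantees. \citet{bergerault} combined maximum likelihood with experimental design and proved upper and lower bounds on the leader's suboptimality, which is a different objective from ours.

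\textbf{Smoothed Counts and Factorial Moments. } Our ingredients are classical. For $r=1$ the estimator is the logarithm of Laplace's add-one rule, and our index shift is the standard computation of $\E[1/(N+1)]$ \citep{chao,louati}. \citet{arora} and \citet{mourtada} let the amount of smoothing grow with the confidence level, as we do. Bounding upper tails by counting tuples of successes is the method of \citet{schmidt}; see also \citet{hazla}. \citet{ahle} proved a bound for raw binomial moments with the same shape as the first half of Lemma~\ref{lm:moments}, and \citet{adibi} used roots of falling factorials of counts in entropy estimation. What we add is the use of the rising factorial as the payoff estimator, which turns these moment bounds directly into the recovery guarantee.

\textbf{Lower Bounds for Adaptive Queries. } Our lower bounds use the hypercube method of \citet{assouad}. Adaptivity is handled by averaging over the perturbed coordinate, as in \citet{arias}. A logarithmic price for getting all coordinates right is familiar from noisy computation \citep{feige}, and \citet{chierichetti} proved one for multinomial logits in a different query model.

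\section{Problem Formulation}

\paragraph{Game Setup} The leader (she) has $m\geq1$ actions and the follower (he) has $n\geq2$. His utility matrix $V=(v_{ij})\in[0,1]^{m\times n}$ is unknown, and his rationality constant $\lambda>0$ is known. When she commits to a mixed strategy $\bx\in\Delta_m$, he plays action $j$ with probability proportional to $\exp(\lambda\sum_i x_iv_{ij})$. We call the exponent the \emph{logit} of $j$. In particular, his response to her $i$th pure strategy has probabilities
\begin{equation}\label{eq:qr}
y_{ij}=e^{\lambda v_{ij}}/Z_i,\qquad Z_i=\sum_{k\in[n]}e^{\lambda v_{ik}}.
\end{equation}
Throughout, $0<\rho\leq\min_{i,j}y_{ij}$. For a learner who queries the pure strategies, the parameter of \citep{wu} is the case of equality.

\paragraph{Learning Problem} In each of $T$ rounds the leader queries a strategy, which may depend on the past, and sees one action drawn afresh from the follower's response. She then outputs a matrix $\tilde V\in\RR^{m\times n}$. Adding a constant to a row of $V$ changes no response, so the error is measured up to such constants.

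\begin{definition}[Logit Distances]
The \emph{logit distance} of \citep{wu} and its \emph{entrywise} version are
\[
\Phi(V,\tilde V)=\frac1{mn}\sum_{i\in[m]}\min_{z\in\RR}\sum_{j\in[n]}|\tilde v_{ij}-v_{ij}-z|,
\qquad
\Phi_\infty(V,\tilde V)=\max_{i\in[m]}\min_{z\in\RR}\max_{j\in[n]}|\tilde v_{ij}-v_{ij}-z|.
\]
\end{definition}

\section{Theoretical Results}

\subsection{Warm-up: Exact Response Probabilities}

If the leader could see the probabilities themselves, taking logarithms in \eqref{eq:qr} would solve her problem with $m$ queries. This is Proposition 1 of \citep{wu}.

\begin{observation}[Payoffs Are Log-Probabilities]
The matrix with entries $\lambda^{-1}\ln y_{ij}=v_{ij}-\lambda^{-1}\ln Z_i$ is at logit distance $0$ from $V$.
\end{observation}

\subsection{The Main Proof: Sampled Actions}\label{sec:realized}

Fix positive integers $K$ and $r$. The leader plays each pure strategy $i$ exactly $K$ times, counts the number $N_{ij}$ of responses equal to $j$, and outputs
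\begin{equation}\label{eq:est}
\tilde v_{ij}=\frac{1}{\lambda r}\ln\big[(N_{ij}+1)(N_{ij}+2)\cdots(N_{ij}+r)\big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, $r=\lceil\frac2\epsilon\ln\frac2\delta\rceil$ and $K\geq\frac{2r}{\rho\epsilon}$. Then $\Phi(V,\tilde V)\leq\epsilon/\lambda$ with probability at least $1-\delta$. In particular, $O(\frac{m\log(2/\delta)}{\rho\epsilon^2})$ queries suffice.
\end{theorem}

\begin{proof}
Put $A_{ij}=(N_{ij}+1)\cdots(N_{ij}+r)/(Ky_{ij})^r$. By \eqref{eq:qr} and \eqref{eq:est}, we have $\ln A_{ij}=\lambda r(\tilde v_{ij}-v_{ij}-z_i)$ with $z_i=\lambda^{-1}\ln(K/Z_i)$. Hence, by convexity of the exponential,
\begin{equation}\label{eq:key}
e^{\lambda r\Phi(V,\tilde V)}\leq\exp\Big(\frac1{mn}\sum_{i,j}|\ln A_{ij}|\Big)\leq\frac1{mn}\sum_{i,j}\big(A_{ij}+A_{ij}^{-1}\big).
\end{equation}
By Lemma~\ref{lm:moments} below, the right side has mean at most $(1+\epsilon/2)^r+1\leq2e^{r\epsilon/2}$. Markov's inequality gives $\Pr[\lambda\Phi(V,\tilde V)>\epsilon]\leq2e^{r\epsilon/2}e^{-r\epsilon}\leq\delta$.
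\end{proof}

\begin{lemma}[Two Binomial Expectations]\label{lm:moments}
Let $N\sim\mathrm{Bin}(K,y)$ with $y>0$, and let $A=(N+1)\cdots(N+r)/(Ky)^r$. Then $\E[A]\leq(1+\frac r{Ky})^r$ and $\E[A^{-1}]\leq1$.
\end{lemma}

\begin{proof}
Write $N+r$ as the number of successes in $K+r$ independent trials, whose success probabilities $p_t$ equal $y$ for $K$ real trials and $1$ for $r$ phantom trials. The product $(N+1)\cdots(N+r)$ counts the ordered $r$-tuples of distinct successful trials, so its mean is
\[
\sum_{t_1,\dots,t_r\text{ distinct}}p_{t_1}\cdots p_{t_r}\leq\Big(\sum_tp_t\Big)^r=(Ky+r)^r.
\]
For the reciprocal, $K^r\leq(K+1)\cdots(K+r)$ gives
\[
\E[A^{-1}]=\sum_{k=0}^K\frac{K^r\binom Kk}{(k+1)\cdots(k+r)}\,y^{k+r}(1-y)^{K-k}\leq\sum_{k=0}^K\binom{K+r}{k+r}y^{k+r}(1-y)^{K-k}\leq1.\qedhere
\]
\end{proof}

This completes the proof of the recovery guarantee. We remark that the estimator does not use $\rho$, which enters only through the number of queries required.

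\subsection{Necessity: Where the Logarithm Belongs}

The factor $\log(mn)$ disappeared because $\Phi$ is an average. It returns when the average is replaced by a maximum. Let $\mathcal V_\rho$ be the set of $V\in[0,1]^{m\times n}$ with $y_{ij}\geq\rho$ for all $i,j$. The \emph{query complexity} of a distance is the least $T$ for which some learner, on every $V\in\mathcal V_\rho$, comes within $\epsilon/\lambda$ of $V$ with probability at least $1-\delta$. The learner may be adaptive and randomized, and may query mixed strategies.

\begin{theorem}\label{thm:exact}
Let $0<\epsilon\leq\frac1{48}$, $0<\delta\leq\frac18$ and $\frac{e^{-\lambda}}n\leq\rho\leq\frac1{3n}$. With absolute implied constants, the query complexity is
\[
\text{\rm(a)}\quad\Theta\Big(\frac{m\log(mn/\delta)}{\rho\epsilon^2}\Big)\ \text{ for }\Phi_\infty,
\qquad\qquad
\text{\rm(b)}\quad\Theta\Big(\frac{mn+\log(1/\delta)}{n\rho\epsilon^2}\Big)\ \text{ for }\Phi.
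\]
The estimator \eqref{eq:est} attains both rates.
\end{theorem}

\begin{proof}[Proof Sketch]
The upper bounds replace the last average in \eqref{eq:key} by a sum for (a) and by a product for (b). For the lower bounds, we hide $d=m\lfloor n/2\rfloor$ random bits in the payoffs of rarely played actions. Flipping one random bit changes the law of the interaction by $O(\rho\epsilon^2T/m)$ in relative entropy. A learner who recovers most bits forces this quantity to be $\Omega(1)$, and one who recovers all bits forces it to be $\Omega(\log(d/\delta))$. Flipping all bits at once gives the remaining term of (b). The full proof is in Appendix~\ref{app:exact}.
\end{proof}

Every game has $e^{-\lambda}/n\leq\min_{i,j}y_{ij}\leq1/n$, so the hypothesis omits only the values of $\rho$ within a factor $3$ of the largest possible one. Part (a) also yields the lower bound in \citep[Lemma 2.2]{wu}. Indeed, take $m=1$ and $\lambda=\ln(1/\rho)$. If $\hat y_j/y_{1j}\in[1-\epsilon,\frac1{1-\epsilon}]$ for all $j$, with $\epsilon\leq\frac1{96}$, then the row $(\lambda^{-1}\ln\hat y_j)_j$ is within $2\epsilon/\lambda$ of $V$ in $\Phi_\infty$. Finding such an approximation therefore takes $\Omega(\frac{\log(n/\delta)}{\rho\epsilon^2})$ samples.

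\section{Conclusion}

Adding phantom responses reduces payoff recovery under the QR model to two binomial expectations and Markov's inequality. The same estimator, with suitable $r$ and $K$, is optimal for both the average and the entrywise error. The argument relies on payoffs being logarithms of probabilities, and it would be interesting to find equally convenient estimators for other models of bounded rationality.

\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}[Proof of the upper bounds]
Keep the variables $A_{ij}$ from the proof of Theorem~\ref{thm:main}.

For (a), take $r=\lceil\frac2\epsilon\ln\frac{2mn}\delta\rceil$ and $K=\lceil\frac{2r}{\rho\epsilon}\rceil$. Since $e^{\lambda r\Phi_\infty}\leq\sum_{i,j}(A_{ij}+A_{ij}^{-1})$, Lemma~\ref{lm:moments} and Markov's inequality bound the failure probability by $2mne^{-r\epsilon/2}\leq\delta$.

For (b), take $r=\lceil\frac2\epsilon(\ln2+\frac{\ln(1/\delta)}{mn})\rceil$ and $K=\lceil\frac{4r}{\rho\epsilon}\rceil$. We have $e^{mn\lambda r\Phi}\leq\prod_{i,j}(A_{ij}+A_{ij}^{-1})$. The rows are independent, so by Lemma~\ref{lm:row} this product has mean at most $(2e^{r\epsilon/2})^{mn}$. Markov's inequality bounds the failure probability by $(2e^{-r\epsilon/2})^{mn}\leq\delta$.

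In both cases $T=mK$ has the stated order.
\end{proof}

\begin{lemma}[A Whole Row at Once]\label{lm:row}
For every $i\in[m]$, $\ \E\prod_{j\in[n]}(A_{ij}+A_{ij}^{-1})\leq2^n(1+\frac{2r}{K\rho})^{rn}$.
\end{lemma}

\begin{proof}
Drop the index $i$. The product expands into $2^n$ terms $B_S=\prod_{j\in S}A_j^{-1}\prod_{j\notin S}A_j$, one for each $S\subseteq[n]$. Fix $S$ and let $L=K+r|S|$. Write $f_K(\boldsymbol k)=K!\prod_jy_j^{k_j}/k_j!$ for the probability of the count vector $\boldsymbol k$ in $K$ trials. Since $K!\,K^{r|S|}\leq L!$,
\[
f_K(\boldsymbol k)\prod_{j\in S}\frac{(Ky_j)^r}{(k_j+1)\cdots(k_j+r)}\leq f_L(\boldsymbol k+r\boldsymbol 1_S).
\]
The shift $\boldsymbol k\mapsto\boldsymbol k+r\boldsymbol 1_S$ is injective and fixes the counts outside $S$. Hence, if $M_1,\dots,M_n$ are the counts in $L$ trials,
\[
\E[B_S]\leq\E\prod_{j\notin S}\frac{(M_j+1)\cdots(M_j+r)}{(Ky_j)^r}.
\]
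Give each action $r$ phantom trials of its own, which always show that action. The product of the numerators counts the ways to choose, for each $j\notin S$, an ordered $r$-tuple of distinct trials showing $j$. A candidate choice that uses some trial twice is never valid. Any other candidate is valid with probability equal to the product of the probabilities of its entries. The mean number of valid choices is therefore at most $\prod_{j\notin S}(Ly_j+r)^r$. Finally, $|S|\leq n\leq1/\rho$ gives
\[
\frac{Ly_j+r}{Ky_j}=1+\frac{r|S|}K+\frac r{Ky_j}\leq1+\frac{2r}{K\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
We use three standard facts about relative entropy. First, for probability measures $P,Q$ and any event $E$, data processing and the bound $\ln2$ on binary entropy give
\begin{equation}\label{eq:dp}
\KL(P\|Q)\geq P(E)\ln\frac1{Q(E)}-\ln2.
\end{equation}
Second, when one learner is run on two games, the chain rule says that the relative entropy between the two interactions is the expected sum, under the first game, of the relative entropies between the responses to each query. Third, suppose that a set of actions has probability $q$ and that we add $u\in[-1,1]$ to each of their logits. Then
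\begin{equation}\label{eq:tilt}
\KL(\text{old response}\,\|\,\text{new response})=\ln\big(1+q(e^u-1)\big)-qu\leq q(e^u-1-u)\leq qu^2.
\end{equation}

\emph{The games.} Let $h=\lfloor n/2\rfloor$, $d=mh\geq mn/3$ and $s=48\epsilon\leq1$. Choose $b\in[0,\lambda]$ with $h+(n-h)e^b=\frac1{3\rho}$. This is possible because the left side equals $n\leq\frac1{3\rho}$ at $b=0$ and is at least $ne^\lambda/2\geq\frac1{2\rho}$ at $b=\lambda$. For $\theta\in\{0,1\}^{m\times h}$, define $V^\theta$ by
\[
\lambda v^\theta_{ij}=s\theta_{ij}\quad(j\leq h),\qquad\lambda v^\theta_{ij}=b\quad(j>h).
\]
The hypothesis on $\rho$ forces $\lambda\geq\ln3>s$, so all entries lie in $[0,1]$. For every query $\bx$, the sum of the exponentiated logits lies in $[\frac1{3\rho},\frac e{3\rho}]$. Thus every action has probability at least $\rho$, and every action $j\leq h$ has probability at most $9\rho$. In particular $V^\theta\in\mathcal V_\rho$.

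\emph{Decoding.} Given the output $\tilde V$, let $\hat\theta_{ij}$ be a point of $\{0,1\}$ nearest to $(\lambda\tilde v_{ij}-\lambda\tilde v_{i,j+h}+b)/s$. With $D=\tilde V-V^\theta$, this number equals $\theta_{ij}+\lambda(D_{ij}-D_{i,j+h})/s$. So $\hat\theta_{ij}\neq\theta_{ij}$ implies
\[
|D_{ij}-z|+|D_{i,j+h}-z|\geq\frac s{2\lambda}=\frac{24\epsilon}\lambda\qquad\text{for every }z\in\RR.
\]
The pairs $\{j,j+h\}$ are disjoint. Hence $\Phi_\infty(V^\theta,\tilde V)\leq\epsilon/\lambda$ implies $\hat\theta=\theta$, and $\Phi(V^\theta,\tilde V)\leq\epsilon/\lambda$ implies that at most $mn/24\leq d/8$ bits are wrong.

\emph{Flipping one bit.} Draw $\theta$ and a position $a=(i,j)\in[m]\times[h]$ uniformly and independently, and let $\theta'$ be $\theta$ with bit $a$ flipped. Let $P$ be the joint law of $\theta$, $a$ and the interaction (including the output) when the learner faces $V^\theta$. Let $Q$ be their joint law when she faces $V^{\theta'}$. On a query $\bx$, the flip changes only the logit of $j$, by $\pm sx_i$. By \eqref{eq:tilt}, that query contributes at most $9\rho s^2x_i^2\leq9\rho s^2x_i$. Under $P$ the queries are independent of $a$, so $x_i$ has mean $1/m$, and
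\begin{equation}\label{eq:kl}
\KL(P\|Q)\leq9\rho s^2T/m.
\end{equation}
Note that $\theta'$ is also uniform and independent of $a$. Under $Q$, therefore, $a$ is independent of $(\theta',\hat\theta)$.

\emph{Part (a).} Let $E=\{\hat\theta=\theta\}$, so that $P(E)\geq7/8$. Under $Q$, this event requires that $\hat\theta\neq\theta'$ and that $a$ be the only position where they differ. Hence $Q(E)\leq\delta/d$. Since $d/\delta\geq8$ and $d/\delta\geq\frac{mn}{3\delta}\geq\sqrt{mn/\delta}$, inequalities \eqref{eq:dp} and \eqref{eq:kl} give
\[
\frac{9\rho s^2T}m\geq\frac78\ln\frac d\delta-\ln2\geq\frac12\ln\frac d\delta\geq\frac14\ln\frac{mn}\delta.
\]

\emph{Part (b).} Let $E=\{\hat\theta_a=\theta_a\}$. The learner gets a uniformly random bit of the game she faces wrong with probability at most $\delta+1/8\leq1/4$. Hence $P(E)\geq3/4$ and $Q(E)\leq1/4$. By \eqref{eq:dp} and \eqref{eq:kl}, $9\rho s^2T/m\geq\frac12\ln2$, so $T=\Omega(\frac m{\rho\epsilon^2})$.

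Finally, compare the game whose bits are all $0$ with the game whose bits are all $1$. For every query, the first $h$ actions have total probability $3h\rho$ in the former, and their logits are larger by $s$ in the latter. The event that $\hat\theta$ has at most $d/8$ ones has probability at least $7/8$ in the former and at most $\delta$ in the latter. By \eqref{eq:dp} and \eqref{eq:tilt},
\[
3h\rho s^2T\geq\frac78\ln\frac1\delta-\ln2\geq\frac12\ln\frac1\delta,
\]
so $T=\Omega(\frac{\log(1/\delta)}{n\rho\epsilon^2})$. The two bounds together prove (b).
\end{proof}

\end{document}
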